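# Does the Convergence Bound for Sample Weighting under Label Noise Need a Descent Argument?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample weighting is a popular defense against label noise, and Meta-Weight-Net (MW-Net) learns its weights from a small meta dataset. Ghosh and Lan gave two guarantees for MW-Net with a symmetric meta loss and uniformly corrupted meta labels. The expected meta-gradient is a positive multiple of the clean one, and its smallest expected squared norm over $T$ steps is $\mathcal O(\hat\sigma/((1-\eta)\sqrt T))$. However, the proof of this rate takes two lemmas and several pages of stochastic descent estimates. In this paper, we obtain both guarantees from one application of the chain rule. The convergence proof becomes a product of norm bounds. Under the original assumptions, it gives the stronger rate $\mathcal O(T^{-2})$ at every iteration of every run. We also show that this rate is attained.

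## 1. Introduction

Deep networks can fit wrong labels as readily as correct ones, so it is natural to give suspicious samples less weight. Two lines of work are relevant here.

The first line changes the loss. In [3], the authors show that risk minimization with a symmetric loss, such as mean absolute error (MAE), tolerates uniform label noise.

The second line learns sample weights from clean meta samples [4, 2]. MW-Net [2] does so with an auxiliary weighting network.

In [1], Ghosh and Lan join the two lines by training MW-Net on *noisy* meta samples with a symmetric meta loss. Their Theorem 1 identifies the expected meta-gradient, and their Theorem 2 gives a convergence rate. Nearly all of the technical work is in the second theorem. Its proof imports a smoothness lemma from [2] and bounds the variance of the corrupted gradients. It then controls the drift of the classifier, applies a descent inequality, telescopes, and balances the learning rates.

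**Contributions** We prove both theorems in full, without using any earlier result.

The simplification is in the convergence theorem, where we remove every step just listed. The gradient in that theorem has the classifier learning rate $k/T$ as a factor, and its other factors are bounded by assumption. This already implies a stronger conclusion. The same factorization gives the meta-gradient theorem in one line. That proof was short to begin with, and the cancellation we use is the one in [3, 1].

Sections 2 and 3 contain the entire argument. Section 4 is a separate check that the bound is sharp, and that it cannot be transferred to the exact bilevel objective.

## 2. Problem Setup and Label Noise

There are $K$ classes, represented by the standard basis vectors $\mathbf e_1,\dots,\mathbf e_K$, and $\mathbf 1=\sum_c\mathbf e_c$. Norms are Euclidean norms for vectors and operator norms for matrices.

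The classifier $f(\mathbf x,\mathbf w)$ has parameter $\mathbf w$. Training sample $i$ has loss $\ell^{i}(\mathbf w)$ and receives weight $\mathcal W(\ell^i(\mathbf w);\Theta)$. The training labels and the choice of training loss are arbitrary. A meta dataset $\{(\mathbf x_j,\mathbf y_j)\}_{j=1}^M$ and a meta loss $\ell$ define

$$\mathcal L^{\text{meta}}(\mathbf w)=\frac1M\sum_{j=1}^M\ell(\mathbf y_j,f(\mathbf x_j,\mathbf w)).$$

Replacing each $\mathbf y_j$ by a corrupted label $\tilde{\mathbf y}_j$ gives $\mathcal L^{\text{noisy-meta}}$. All losses are differentiable in $\mathbf w$, and $\mathcal W$ is differentiable in $\Theta$.

Uniform noise with rate $\eta\in[0,1)$ redraws a label, with probability $\eta$, uniformly from all $K$ classes. Thus,

$$\mathbb E[\tilde{\mathbf y}]=(1-\eta)\mathbf y+\frac{\eta}{K}\mathbf 1.\tag{1}$$

The meta loss is *symmetric* if $\sum_c\ell(\mathbf e_c,f(\mathbf x,\mathbf w))$ is constant. For MAE on probability vectors, the constant is $2K-2$.

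## 3. Methodology

We recall the algorithm, factor its meta-gradient, and read both theorems from the factors.

**Meta-Weight-Net.** At step $t$, a training minibatch of size $n$ defines the look-ahead map

$$\hat{\mathbf w}^t(\Theta)=\mathbf w^t-\frac{\alpha_t}{n}\sum_{i=1}^n\mathcal W(\ell^i(\mathbf w^t);\Theta)\,\nabla\ell^i(\mathbf w^t).\tag{2}$$

A meta sample contributes the gradient

$$g^t(\mathbf x,\mathbf y)=\nabla_\Theta\,\ell\big(\mathbf y,f(\mathbf x,\hat{\mathbf w}^t(\Theta))\big)\Big|_{\Theta^t}.$$

With a meta minibatch of size $m$, the updates are

$$\Theta^{t+1}=\Theta^t-\frac{\beta_t}{m}\sum_{j=1}^m g^t(\mathbf x_j,\tilde{\mathbf y}_j),\qquad \mathbf w^{t+1}=\hat{\mathbf w}^t(\Theta^{t+1}).$$

Training on clean meta samples is the case $\eta=0$.

Let $D_{\mathbf x}$ be the matrix whose $c$-th column is $\nabla_{\mathbf w}\ell(\mathbf e_c,f(\mathbf x,\mathbf w))$, evaluated at $\hat{\mathbf w}^t(\Theta^t)$. The gradient in $\mathbf w$ for a label $\mathbf y$ is then $D_{\mathbf x}\mathbf y$. The chain rule and Eq. 2 give

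$$\boxed{\,g^t(\mathbf x,\mathbf y)=-\alpha_t\,A\,D_{\mathbf x}\mathbf y\,},\qquad A=\frac1n\sum_{i=1}^n\nabla_\Theta\mathcal W(\ell^i(\mathbf w^t);\Theta^t)\,\nabla\ell^i(\mathbf w^t)^{\intercal}.\tag{3}$$

This is the gradient formula of [2, 1] in matrix form.

**Meta-Weight-Net with noisy meta samples.** As in [1], the first theorem averages over the corruption of the meta labels, with the parameters and the sampled minibatches held fixed.

**Theorem 1** ([1, Theorem 1]). *Let $\ell$ be symmetric and let the meta labels carry uniform noise with rate $\eta<1$. For any training labels and training loss, the expected noisy meta-gradient is $1-\eta$ times the clean one, both in $\mathbf w$ and in $\Theta$.*

*Proof.* Differentiating the symmetry condition gives $D_{\mathbf x}\mathbf 1=0$, so Eq. 1 gives $\mathbb E[D_{\mathbf x}\tilde{\mathbf y}]=(1-\eta)D_{\mathbf x}\mathbf y$. Average over the minibatch, and multiply by $-\alpha_tA$ for the gradient in $\Theta$. ∎

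The convergence theorem concerns the gradient in $\Theta$ over the whole meta dataset,

$$\nabla\mathcal L^{\text{meta}}(\Theta^t):=\nabla_\Theta\,\mathcal L^{\text{meta}}(\hat{\mathbf w}^t(\Theta))\Big|_{\Theta^t}=\frac1M\sum_{j=1}^M g^t(\mathbf x_j,\mathbf y_j),\tag{4}$$

and its counterpart with the labels $\tilde{\mathbf y}_j$. This is the meaning of the notation in [1], whose supplementary material restates the theorem in terms of $\hat{\mathbf w}^t(\Theta^t)$. The assumptions of [1] are as follows.

1. As functions of $\mathbf w$, the training and meta losses have $L$-Lipschitz gradients of norm at most $\rho$.
2. $\mathcal W$ is twice differentiable, and its gradient and Hessian are bounded. We write $\delta$ for the bound on $\|\nabla_\Theta\mathcal W\|$.
3. For a horizon of $T$ steps, $\alpha_t=\min\{1,k/T\}$ and $\beta_t=\min\{1/L,\,b/(\hat\sigma\sqrt T)\}$, where $0<k<T$, $b>0$, and $\hat\sigma\sqrt T\ge bL$.

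Here $\hat\sigma^2=\sigma^2+2\eta\rho^2/m$, and $\sigma^2$ bounds the variance of a clean minibatch gradient.

**Theorem 2** ([1, Theorem 2], strengthened). *Under Assumptions 1–3, let $\mathcal L$ be either $\mathcal L^{\text{meta}}$ or $\mathcal L^{\text{noisy-meta}}$. At every step of every run,*

$$\|\nabla\mathcal L(\Theta^t)\|^2\le\frac{k^2\delta^2\rho^4}{T^2}\le\frac{C\hat\sigma}{\sqrt T},\qquad C=\frac{k^2\delta^2\rho^4}{bL}.\tag{5}$$

*In particular, training on clean and on corrupted meta samples gives, respectively,*

$$\min_{0\le t\le T}\mathbb E\|\nabla\mathcal L^{\text{meta}}(\Theta^t)\|^2\le\frac{C\sigma}{\sqrt T},\qquad \min_{0\le t\le T}\mathbb E\|\nabla\mathcal L^{\text{noisy-meta}}(\Theta^t)\|^2\le\frac{C\hat\sigma}{(1-\eta)\sqrt T}.$$

*Proof.* In Eq. 3, we have $\alpha_t\le k/T$, $\|A\|\le\delta\rho$, and $\|D_{\mathbf x}\mathbf y\|\le\rho$. Hence, for any label,

$$\|g^t(\mathbf x,\mathbf y)\|\le k\delta\rho^2/T.$$

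The average in Eq. 4 obeys the same bound, which is the first inequality of Eq. 5. Assumption 3 gives $T^{-2}\le T^{-1}\le\hat\sigma/(bL\sqrt T)$, which is the second. Finally, take expectations, and use $\hat\sigma=\sigma$ in the clean case and $1\le1/(1-\eta)$ in the corrupted case. ∎

*Remark.* The constant $C$ does not involve $T$, $\sigma$, $\eta$, or $m$, so the stated dependence on all four is preserved. Moreover, a horizon $T\ge k\delta\rho^2/\sqrt\epsilon$ makes the squared gradient at most $\epsilon$, compared with order $\epsilon^{-2}$ in [1]. The supplementary material below also recovers the explicit constant that appears inside the proof in [1].

The proof of Theorem 2 uses neither symmetry nor the distribution of the noise, so Eq. 5 also holds for flip and instance-dependent noise. It needs no independence either. This matters when labels are corrupted once and then reused. The iterates then depend on those labels, and Theorem 1 alone does not supply the conditionally unbiased gradients that a descent argument requires.

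## 4. A Worked Example

The brevity of the proof raises two questions: is Eq. 5 loose, and might the same assumptions control a gradient that has no factor $\alpha_t$? One example answers both in the negative.

**Dataset** Take $K=2$ and scalar features. The training set is $(1,\mathbf e_1),(1,\mathbf e_1),(1,\mathbf e_2)$, used as a full batch. The clean meta set is $(1,\mathbf e_1),(0,\mathbf e_1)$, with $m=1$. The noise rate $\eta<1$ is arbitrary.

**Network architecture and optimization** Let $s(z)=1/(1+e^{-z})$ and $f(x,w)=(s(xw),1-s(xw))$. We use cross entropy for training and MAE as the meta loss. With $p=s(w)$, the training losses are $-\log p$ (twice) and $-\log(1-p)$. Every per-sample loss has first and second derivatives bounded by $1$, so we take $L=\rho=1$. Whatever the meta labels are, their average loss is

$$\mathcal L(w)=\text{constant}\pm s(w).\tag{6}$$

For a loss value $u\ge0$, define

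$$\mathcal W(u;\Theta)=h(z),\qquad z=qu,\quad q=s(\Theta),\quad h(z)=\int_0^1e^{-zr}\,dr\in(0,1].$$

With this choice, $u\,\mathcal W(u;\Theta)=(1-e^{-qu})/q$ is the generalized cross-entropy loss of [5].

Put $\psi(z)=zh'(z)=e^{-z}-h(z)$. This function lies in $[-1,0]$ and is negative for $z>0$. We have

$$\partial_\Theta\mathcal W=(1-q)\psi(z),\qquad \partial^2_\Theta\mathcal W=-q(1-q)\psi(z)-(1-q)^2\big(ze^{-z}+\psi(z)\big).$$

Both are bounded. The remaining first and second derivatives are $qh'$, $q^2h''$, and $-q(1-q)(e^{-z}+h')$, which are bounded because $|h'|,|h''|\le1$. Thus, Assumption 2 holds with $\delta=1$.

Meta-sample gradients, in $w$ or in $\Theta$, have magnitude at most $1/2$. We may therefore take $\sigma=b=1/2$, and the schedule in Assumption 3 is admissible for all $T\ge1$ and $0<k<1$. We start from $w^0=\Theta^0=0$.

### 4.1. Results

Let $w^*(\Theta)$ minimize the weighted training loss $\frac13\sum_i\mathcal W(\ell^i(w);\Theta)\ell^i(w)$. The exact bilevel objective is $\mathcal L(w^*(\Theta))$.

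**Theorem 3.** *In this example, there are $k\in(0,1)$ and $c>0$ such that, for all $T\ge1$, all $0\le t\le T$, and every run,*

$$|\nabla\mathcal L(\Theta^t)|\ge\frac cT,\qquad \Big|\frac{d\mathcal L}{dw}\big(\hat w^t(\Theta^t)\big)\Big|\ge c,\qquad \Big|\frac{d(\mathcal L\circ w^*)}{d\Theta}(\Theta^t)\Big|\ge c.$$

*Proof.* Since $\mathcal W\le1$ and $\beta_t\le1$, each step moves $w$ and $\Theta$ by at most $k/T$. Hence $|w^t|,|\Theta^t|\le k$ and $|\hat w^t(\Theta^t)|\le2$. By Eq. 6, the second quantity is at least $s'(2)>0$.

The factor $A$ in Eq. 3 is the value at $(w^t,\Theta^t)$ of the continuous function

$$A(w,\Theta)=\frac{1-q}{3}\Big[-2(1-p)\,\psi(-q\log p)+p\,\psi(-q\log(1-p))\Big].$$

At the origin, this equals $a=-\psi(\tfrac12\log2)/12>0$. Fix $k\in(0,1)$ such that $A\ge a/2$ on $[-k,k]^2$. By Eq. 3, the first quantity is at least $k\,a\,s'(2)/(2T)$.

The weighted training loss equals $(3-2p^q-(1-p)^q)/(3q)$. It is strictly convex in $p\in(0,1)$ and stationary where $(p/(1-p))^{1-q}=2$. Therefore,

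$$w^*(\Theta)=\frac{\log 2}{1-q}=(1+e^\Theta)\log2.$$

The third quantity is the value of $s'(w^*(\Theta))\,e^\Theta\log2$ at $\Theta^t$. This function has a positive minimum on $[-1,1]$. Take $c$ to be the smallest of the three constants. ∎

The first inequality shows that the rate $T^{-2}$ in Eq. 5 is optimal. The other two show that the convergence theorem would be false for the classifier gradient or for the exact bilevel gradient. Thus, no proof from Assumptions 1–3 can establish either of these alternative readings.

## 5. Related Works

The closest work is [1], which contains the two statements reproved here. Its convergence analysis adapts that of [2] and follows the usual pattern for nonconvex stochastic gradient descent [6]. The smoothness lemma of [2] uses norm estimates like ours, but applies them to the second derivative in $\Theta$. Recent analyses of related algorithms still proceed through a smoothness lemma [7] or a one-step descent decomposition [8]. The identity behind Theorem 1 appears in [3], where the authors show that the noisy risk of a symmetric loss is an affine function of its clean risk.

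The presence of the classifier learning rate in the meta-gradient is also known. It is visible in the update formulas of [2, 1]. In [9], the authors compensate for it by making the reweighting step inversely proportional to the classifier step. In [10], the authors record this scaling and measure meta-gradient magnitudes in existing implementations. Our contribution is the observation that, with the schedule in Assumption 3, this factor alone proves the convergence theorem at its sharp rate. We are not aware of an earlier proof along these lines.

In [11], the authors give a one-dimensional quadratic problem on which one-step look-ahead moves data weights in the wrong direction. Our example is similar in spirit, but is built to satisfy the assumptions of [1] with the losses used there.

## 6. Discussions and Future Works

Both guarantees of [1] follow from $g^t=-\alpha_tAD_{\mathbf x}\mathbf y$. The expected direction survives uniform noise because $D_{\mathbf x}\mathbf 1=0$. The convergence bound holds because $\alpha_t\le k/T$.

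The short proof also shows what each guarantee means. Theorem 1 expresses a real benefit of symmetric losses. The bound in Theorem 2 would hold even if the weighting network were never updated, so it does not by itself show that useful weights are learned. This has no bearing on the experiments in [1], which use a different schedule. A natural next step is to study the rescaled gradient $\alpha_t^{-1}\nabla\mathcal L^{\text{meta}}(\Theta^t)$ under the larger meta steps of [9], with one corrupted meta dataset reused throughout training.

## Supplementary Material: The Explicit Constant

The convergence theorem in [1] is stated in $\mathcal O$-notation, and Theorem 2 proves it. The derivation in [1] ends with the explicit bound

$$\frac{\hat\sigma}{(1-\eta)\sqrt T}\Big(\frac{\mathcal L_1}{b}+\frac{k\rho^2(2+L)}{b}+Lb\Big),\tag{7}$$

where $\mathcal L_1\ge0$ is the initial meta loss. The constant $\delta$ is absent because that derivation uses two further conventions. The weights lie in $[0,1]$, as in MW-Net, and $L$ also serves as the smoothness constant of $F(\Theta)=\mathcal L(\hat{\mathbf w}^t(\Theta))$.

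Under the same conventions, Eq. 7 also holds pointwise. By Eq. 2, any two values of $\hat{\mathbf w}^t$ differ by at most $\alpha_t\rho$ in norm, so any two values of $F$ differ by at most $\alpha_t\rho^2$. Apply the smoothness inequality $F(\Theta+v)\le F(\Theta)+\langle\nabla F(\Theta),v\rangle+\frac L2\|v\|^2$ with $v=-\nabla F(\Theta)/L$. For every $\Theta$, this gives

$$\|\nabla F(\Theta)\|^2\le2L\big(F(\Theta)-F(\Theta+v)\big)\le\frac{2Lk\rho^2}{T}\le\frac{2k\rho^2\hat\sigma}{b\sqrt T}.$$

The right side is at most the middle term of Eq. 7. ∎
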